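\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\x}{\pmb{x}}
\newcommand{\m}{\pmb{m}}
\newcommand{\vv}{\pmb{v}}
\newcommand{\A}{\pmb{A}}
\newcommand{\M}{\pmb{M}}
\newcommand{\Id}{\pmb{I}}
\newcommand{\Sig}{\pmb{\Sigma}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{The Sharp Separation Threshold for Compression-Based Clustering of Log-Concave Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when clustering by data compression returns the true clusters. The criterion is the classification gain. The data are a mixture of $J$ log-concave sources in dimension $D$, with arbitrary means and covariance matrices. The answer is given by the function
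\[
g(J,D)=\log J\cdot\min\{\log J,\ \log(e+D/\log J)\}.
\]
We prove that the largest gain obtainable by cutting a single log-concave source into $J$ classes has order $\min\{D,g\}$. We then prove that an optimal classifier recovers a balanced mixture once the cost of merging any two sources exceeds a large constant times $g$. For every $2\le J\le e^{D/16}$, this can fail at a small constant times $g$. The main tool is an averaged form of Talagrand's transport inequality, valid for every isotropic log-concave law. If a label carries $I$ nats of information about the sample, then the mean squared Wasserstein distance from the class laws to the source is $O(I\log(e+D/I))$. This order is also sharp.
\end{abstract}

\section{Introduction}

Modern data sets have many coordinates as well as many samples. Their clusters often differ in shape as much as in location, and they are rarely exactly Gaussian. A clustering criterion for such data should come with guarantees that survive high dimension, ill-conditioned covariance matrices and an incorrect model.

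In this paper, we consider clustering by data compression. Each class receives its own Gaussian code, the class labels are entropy coded, and the partition with the shortest description is selected. If the classes have proportions $p_z$ and covariance matrices $\Sig_z$, the description length per sample is, up to an additive constant,
\begin{align}
\label{eq_length}
L=H(p_1,\ldots,p_J)+\frac12\sum_{z=1}^{J}p_z\log\det\Sig_z .
\end{align}
Minimizing $L$ amounts to maximizing the classification gain of transform coding \cite{joshi}, and Ma \cite{ma} proposed a distributed algorithm for this purpose. The same objective appears as the classification likelihood \cite{symons} and in cross-entropy clustering \cite{tabor}. A close relative is used for subspace segmentation \cite{yma}. The premise of \cite{ma} is that the best compression is obtained when each class holds one information source. We ask when this premise is true.

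Recovery guarantees are available for several other formulations. For Gaussian sources with unknown covariance matrices, see \cite{chenzhang}, \cite{davis}. Spectral methods cluster log-concave sources with distant means \cite{ksv}, and sum-of-squares methods also exploit differences in covariance \cite{bakshi}. Boedihardjo and Xie \cite{bx} identify a regime in which two log-concave sources can be separated by a quadratic classifier. For the classification likelihood itself, it is classical that the parameter estimates can be asymptotically biased \cite{bryant}. We know of no result that determines the separation needed by Eqn.~\ref{eq_length} for non-Gaussian sources.

The difficulty is that compression may reward a false split. Splitting a Gaussian source never shortens the description, but splitting a source of another shape can. The natural bound on the saving is the relative entropy between the source and its Gaussian approximation. This is typically proportional to $D$, so it guarantees recovery only at separations that grow linearly with the dimension.

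We solve the problem for log-concave sources, which include Gaussian laws, products of exponential laws and uniform laws on convex bodies. Put
\begin{align}
\label{eq_g}
\ell=\log J,\qquad b=\min\{\ell,\ \log(e+D/\ell)\},\qquad g=g(J,D)=\ell b .
\end{align}
The largest saving from splitting one source into $J$ classes has order $\min\{D,g\}$ (Theorem \ref{thm_gain} and Lemma \ref{lem_exp}). Next, measure the separation $\Delta$ of two sources by the increase in coding length, labels excluded, when they share one code. For balanced mixtures, the error of an optimal classifier tends to zero as $\Delta/g\to\infty$ (Theorem \ref{thm_recovery}). For $J\le e^{D/16}$, the error can be bounded away from zero when $\Delta$ is a small multiple of $g$ (Theorem \ref{thm_failure}). In particular, a constant separation suffices for two sources in every dimension. In very high dimension the threshold is $\log^2J$, although $\log J$ suffices for Gaussian sources.

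The proofs rest on a transport inequality (Theorem \ref{thm_transport}). Talagrand's inequality and the logarithmic Sobolev inequality fail for general log-concave laws, because they force Gaussian tails; see \cite{openai} for the subgaussian case. We show that both hold on average over the classes of any classifier, with the loss of a factor $\log(e+D/I)$. The closest earlier inequality that we know bounds the mutual information $I$ by $\sqrt{DF}$, where $F$ is the average Fisher information \cite{aras}. Ours is $I\le CF\log(e+D/I)$.

We use stochastic localization \cite{eldan}, the method of Otto and Villani \cite{ov}, and three recent theorems of convex geometry, which are stated in Lemma \ref{lem_convex}. Localization proofs of entropy and moment inequalities usually control the largest eigenvalue of a random covariance matrix \cite{el}, \cite{ce}, and this costs a factor $\log D$ here. The new step is to sum over the classes first. The between-class covariance is dominated by the total covariance, so a bound on a trace is enough.

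Section \ref{sec_criterion} defines the criterion. Section \ref{sec_gain} bounds the gain of a single source, and Section \ref{sec_recovery} proves recovery for mixtures. Section \ref{sec_examples} gives the matching examples, and Section \ref{sec_conclusion} concludes.

\emph{Notation:} Vectors and matrices are bold, $\A^t$ is a transpose, and $\Id$ is the identity matrix. Logarithms are natural. We write $H$ for entropy, $I(\cdot\,;\cdot)$ for mutual information, $\KL$ for relative entropy and $W_2$ for the quadratic Wasserstein distance. A law is isotropic if it has mean zero and covariance $\Id$. The letters $c,C$ denote positive universal constants, which may change from line to line. We always take $J\ge2$, so that $\ell\ge b\ge\log2$. We put
\[
\psi(u)=u\log(e+D/u),\qquad \psi(0)=0,\qquad \varphi(\lambda)=\lambda-1-\log\lambda .
\]
The function $\psi$ is continuous, concave and increasing, and $\varphi\ge0$.

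\section{Clustering Criterion}
\label{sec_criterion}

Let $\x$ be a random vector in $\R^D$ whose law $\mu$ has a density and a covariance matrix $\Sig$. A \emph{classifier} is a random variable $Z$ with finitely many values, jointly distributed with $\x$. Its assignment functions are $a_z(\x)=\Prob(Z=z\mid\x)$. Thus soft assignments are allowed, as in \cite{ma}. Class $z$ has probability $p_z$, law $\mu_z=a_z\mu/p_z$, mean $\m_z$ and covariance $\Sig_z$. Classes of probability zero are ignored.

The coding length $L(Z)$ is given by Eqn.~\ref{eq_length}. It is one half of the objective in \cite{ma}. The gains before and after paying for the labels are
\begin{align}
\Gamma(Z)=\frac12\log\det\Sig-\frac12\sum_zp_z\log\det\Sig_z,
\qquad G(Z)=\Gamma(Z)-H(Z).
\end{align}
Minimizing $L$ is equivalent to maximizing $G$. Both gains are invariant under invertible affine maps of $\x$. If $\mu$ is isotropic, then $\sum_zp_z(|\m_z|^2+\tr\Sig_z)=D$, and therefore
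\begin{align}
\label{eq_moments}
\Gamma(Z)=\frac12\sum_zp_z\left(|\m_z|^2+\tr\varphi(\Sig_z)\right).
\end{align}

In the clustering problem there is a hidden label $S\in\{1,\ldots,J\}$ with probabilities $w_s>0$. Given $S=s$, the vector $\x$ has a log-concave density, called source $s$. We put $\kappa=\max_sw_s/\min_sw_s$. The error of a classifier with values in $\{1,\ldots,J\}$ is
\[
\err(Z)=\min_\rho\Prob(Z\ne\rho(S)),
\]
where $\rho$ ranges over permutations.

To define separation, associate with a law of mean $\m$ and covariance $\Sig$ the moment matrix
\[
\M=\begin{bmatrix}\Sig+\m\m^t&\m\\ \m^t&1\end{bmatrix},\qquad \det\M=\det\Sig .
\]
This matrix is linear in the law. Hence the gain $\Gamma$ from telling two laws apart in their equal mixture is
\begin{align}
\delta(\M,\M')=\frac12\log\det\frac{\M+\M'}2-\frac14\log\det\M-\frac14\log\det\M' .
\end{align}
The \emph{separation} $\Delta$ is the minimum of $\delta$ over pairs of distinct sources. For equal means, $\delta$ is the Bhattacharyya distance between the two Gaussian approximations. For equal covariances, it is $\frac12\log(1+r^2/4)$, where $r$ is the Mahalanobis distance between the means.

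\section{Classification Gain of a Single Source}
\label{sec_gain}

In this section, we prove the averaged transport inequality and deduce the bound on the gain. We need the following three results. Part (a) is the slicing theorem of Klartag and Lehec \cite{slicing}. Part (b) is due to Letwin \cite{letwin}; see also \cite[Eqn.~(11)]{bkl}. Part (c) is the Kannan--Lov\'asz--Simonovits conjecture, proved by Bizeul, Klartag and Lehec \cite[Thm.~1.1]{bkl} using a criterion of Song and Zhang.

\begin{lemma}
\label{lem_convex}
Let $\x$ have an isotropic log-concave law $\mu$ on $\R^n$.
\begin{itemize}
\item[(a)] The density of $\mu$ is at most $C^n$.
\item[(b)] For each unit vector $\pmb{u}$, the squared Hilbert--Schmidt norm of $\E[\langle\x,\pmb{u}\rangle\x\x^t]$ is at most $8$.
\item[(c)] $\mathrm{Var}_\mu(f)\le C\int|\nabla f|^2d\mu$ for all locally Lipschitz $f\in L^2(\mu)$.
\end{itemize}
\end{lemma}

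Call a law \emph{regular} if its density is $e^{-V}$, where $V$ is smooth, its derivatives grow at most polynomially, and the eigenvalues of $\nabla^2V$ lie between two positive constants. Every isotropic log-concave law is a weak limit of regular isotropic laws \cite[Sec.~2]{bkl}. Call a function \emph{regular} if it is smooth, Lipschitz and bounded between two positive constants. Call a classifier regular if all its assignment functions are. Write $\nu^a=a\nu/\int a\,d\nu$. The next lemma is standard \cite{ov}, \cite{bgl}.

\begin{lemma}
\label{lem_ov}
Let $\nu=e^{-V}d\x$ and $a$ be regular.
\begin{itemize}
\item[(a)] If $\nabla^2V\succeq t\Id$ with $t>0$, then
\[
\frac t2W_2^2(\nu^a,\nu)\le\KL(\nu^a\|\nu)\le\frac1{2t}\int|\nabla\log a|^2d\nu^a .
\]
\item[(b)] Let $P_r$ be the Markov semigroup with generator $\sum_i\partial_i^2-\nabla V\cdot\nabla$. Then $P_ra$ is regular and has the same $\nu$-integral as $a$. The function $K(r)=\KL(\nu^{P_ra}\|\nu)$ decreases to zero, and
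\[
-K'(r)=\int|\nabla\log P_ra|^2d\nu^{P_ra},\qquad
W_2(\nu^a,\nu)\le\int_0^\infty\sqrt{-K'(r)}\,dr .
\]
\end{itemize}
\end{lemma}

In the next two lemmas, $\mu$ is regular and isotropic. We recall stochastic localization \cite{eldan}, in the form used in \cite{thin}. Observe $\pmb{y}_t=t\x+\pmb{b}_t$, where $\pmb{b}_t$ is an independent standard Brownian motion. The posterior law $\mu^{(t)}$ is proportional to $e^{\langle\pmb{y}_t,\x\rangle-t|\x|^2/2}\mu$. Write $\E_t$ for expectation under it, $\pmb{\xi}=\x-\E_t\x$, and $\A_t=\E_t[\pmb{\xi}\pmb{\xi}^t]$. Then $\A_0=\Id$ and $\A_t\preceq\Id/t$. There is a Brownian motion $\pmb{w}_t$ such that, for $f$ of polynomial growth,
\begin{align}
\label{eq_sl}
d\,\E_tf=\langle\E_t[f\pmb{\xi}],d\pmb{w}_t\rangle,\qquad
d\A_t=\E_t[\pmb{\xi}\pmb{\xi}^t\langle\pmb{\xi},d\pmb{w}_t\rangle]-\A_t^2\,dt .
\end{align}
By regularity, each central moment of $\mu^{(t)}$ has a deterministic bound. All the stochastic integrals below therefore have mean zero.

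The following estimate uses the test function method of Guan \cite{guan}, as developed in \cite{thin}. Lemma \ref{lem_convex}(b) gives the exponent $1/t$ that we need.

\begin{lemma}
\label{lem_cov}
For $0<t\le t_0=1/288$, we have $\E\tr(\A_t-2\Id)_+\le De^{-1/(576t)}$.
\end{lemma}
\begin{IEEEproof}
Fix $\beta\ge1$, and put
\[
f(\lambda)=\log\left(1+e^{\beta(\lambda-2)}\right),\qquad
u(\lambda)=\left(1+e^{-\beta(\lambda-2)}\right)^{-1}.
\]
Then $f'=\beta u$, $f''=\beta^2u(1-u)$, $f\ge u$ and $f\ge(\lambda-2)_+$. In particular, $\lambda u\le3f$. For $\lambda>0$, we also have $\lambda^2(1-u)\le\lambda^2\min\{1,e^{2-\lambda}\}\le4$, so that $f''\le4\beta^2u/\lambda^2$.

Let $\lambda_1,\ldots,\lambda_D$ be the eigenvalues of $\A_t$. Let $f_{ij}$ be the average of $f''$ between $\lambda_i$ and $\lambda_j$, or its value if they coincide. The corresponding average of $\lambda^{-2}$ is $1/(\lambda_i\lambda_j)$. Since $u$ is increasing,
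\begin{align}
\label{eq_triple}
\lambda_i\lambda_j\lambda_kf_{ij}
\le4\beta^2\lambda_k\,u(\max\{\lambda_i,\lambda_j\})
\le12\beta^2\left(f(\lambda_i)+f(\lambda_j)+f(\lambda_k)\right).
\end{align}

In an eigenbasis of $\A_t$, write $\E_t[\xi_i\xi_j\xi_k]=\sqrt{\lambda_i\lambda_j\lambda_k}\,\tau_{ijk}$. The tensor $\tau$ is symmetric. Lemma \ref{lem_convex}(b), applied to $\A_t^{-1/2}\pmb{\xi}$, gives $\sum_{j,k}\tau_{ijk}^2\le8$ for each $i$. The second derivative of $\tr f$ at $\A_t$ in a symmetric direction $\pmb{T}$ is $\sum_{i,j}f_{ij}T_{ij}^2$. By It\^o's formula and Eqn.~\ref{eq_triple}, the drift of $\tr f(\A_t)$ is
\[
\frac12\sum_{i,j,k}\lambda_i\lambda_j\lambda_kf_{ij}\tau_{ijk}^2-\sum_i\lambda_i^2f'(\lambda_i)\le144\beta^2\tr f(\A_t).
\]
Since $f(1)\le e^{-\beta}$, Gronwall's inequality gives $\E\tr f(\A_t)\le De^{-\beta+144\beta^2t}$. For the given terminal time $t$, take $\beta=1/(288t)$.
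\end{IEEEproof}

\begin{lemma}
\label{lem_lsi}
Let $Z$ be a regular classifier with $I=I(\x;Z)>0$, and put $F=\sum_z\int|\nabla a_z|^2/a_z\,d\mu$. Then
\[
I\le CF\log(e+D/I).
\]
\end{lemma}
\begin{IEEEproof}
Define the processes
\[
q_z=\E_ta_z,\qquad \vv_z=\E_t[a_z\pmb{\xi}],\qquad
\pmb{Q}_t=\sum_z\frac{\vv_z\vv_z^t}{q_z},
\]
and put $U(t)=\E\tr\pmb{Q}_t$. For any vector $\pmb{u}$, the Cauchy--Schwarz inequality gives $\langle\vv_z,\pmb{u}\rangle^2/q_z\le\E_t[a_z\langle\pmb{\xi},\pmb{u}\rangle^2]$. Since $\sum_za_z=1$, it follows that
\begin{align}
\label{eq_between}
0\preceq\pmb{Q}_t\preceq\A_t .
\end{align}

We first show that $U$ cannot decrease quickly. By Eqn.~\ref{eq_sl}, $dq_z=\langle\vv_z,d\pmb{w}_t\rangle$ and $d\,\E_t\x=\A_td\pmb{w}_t$. Hence $\vv_z=\E_t[a_z\x]-q_z\E_t\x$ has drift $-\A_t\vv_z$. The function $(\vv,q)\mapsto|\vv|^2/q$ is convex, so its It\^o correction is nonnegative. Using $\A_t\preceq2\Id+(\A_t-2\Id)_+$ and Eqn.~\ref{eq_between}, we obtain
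\[
U'(t)\ge-2\,\E\tr(\A_t\pmb{Q}_t)\ge-4U(t)-2\,\E\tr\left[(\A_t-2\Id)_+\A_t\right].
\]
For $t\le t_0$, the last expectation is at most $CDe^{-c/t}$, by Lemma \ref{lem_cov} and $\A_t\preceq\Id/t$. Integration gives
\begin{align}
\label{eq_back}
U(r)\le CU(t)+CDe^{-c/t},\qquad 0\le r\le t\le t_0 .
\end{align}

Next, put $R(t)=\E\sum_z\left(\E_t[a_z\log a_z]-q_z\log q_z\right)$, so that $R(0)=I$. It\^o's formula for $q_z\log q_z$ gives
\[
I=R(t)+\frac12\int_0^tU(r)\,dr .
\]
Apply Lemma \ref{lem_ov}(a) to $\mu^{(t)}$ and $a_z$. The means of the two laws differ by $\vv_z/q_z$, whose length is at most their $W_2$ distance. Multiply by $q_z$, sum over $z$ and take expectations. This gives
\[
\frac t2U(t)\le R(t)\le\frac F{2t}.
\]
Together with Eqn.~\ref{eq_back}, these relations yield
\[
I\le CF/t+CDe^{-c/t},\qquad 0<t\le t_0 .
\]
Take $1/t$ to be a large universal multiple of $\log(e+D/I)$. Then $t\le t_0$, and the last term is at most $I/2$.
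\end{IEEEproof}

\begin{theorem}
\label{thm_transport}
Let $\mu$ be any isotropic log-concave law on $\R^D$. Let $Z$ be any classifier, $z_0$ any class, and $I=I(\x;Z)$. Then $\W=\sum_zp_zW_2^2(\mu_z,\mu)$ satisfies
\begin{align}
\W&\le C\,I\log(e+D/I),\label{eq_t1}\\
\W&\le C\sum_{z\ne z_0}p_z\log^2(e/p_z).\label{eq_t2}
\end{align}
\end{theorem}
\begin{IEEEproof}
We may assume that $Z$ and $\mu$ are regular. Indeed, first convolve the $a_z$ with a narrow Gaussian and mix them with a small multiple of the uniform assignment. The resulting regular assignments converge almost everywhere to the given ones. Then, with a regular assignment fixed, approximate $\mu$ weakly by regular isotropic laws. In both steps, $p_z$ and $I=H(Z)-\int H((a_z)_z)\,d\mu$ converge, and the class laws converge weakly. The distance $W_2$ is lower semicontinuous under weak convergence.

The functions $P_ra_z$ sum to one, so they define a regular classifier with the same probabilities $p_z$. Let $I(r)$ and $F(r)$ be its quantities from Lemma \ref{lem_lsi}, and let $K_z(r)=\KL(\mu^{P_ra_z}\|\mu)$. Then $I(r)=\sum_zp_zK_z(r)$ and $I'(r)=-F(r)$. When $I(r)=0$ we have $F(r)=0$. Otherwise, Lemma \ref{lem_lsi} gives
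\[
\sqrt{F(r)}\le-CI'(r)\sqrt{\frac{\log(e+D/I(r))}{I(r)}} .
\]
By Lemma \ref{lem_ov}(b) and Minkowski's inequality,
\[
\sqrt\W\le\int_0^\infty\sqrt{F(r)}\,dr\le C\int_0^I\sqrt{\frac{\log(e+D/u)}u}\,du\le C\sqrt{\psi(I)} .
\]
The last step uses $\log(e+D/u)\le\log(e+D/I)+\log(I/u)$. This proves Eqn.~\ref{eq_t1}.

For Eqn.~\ref{eq_t2}, note that $0\le a_z\le1$ implies $K_z(0)\le\log(1/p_z)$ and $\mathrm{Var}_\mu(a_z)\le p_z(1-p_z)$. Relative entropy is at most the $\chi^2$ divergence. By Lemma \ref{lem_convex}(c), the semigroup contracts variances exponentially, so
\[
K_z(r)\le\mathrm{Var}_\mu(P_ra_z)/p_z^2\le e^{-cr}(1-p_z)/p_z .
\]
Split the integral of $\sqrt{-K_z'}$ into $[0,T]$ and the following unit intervals. The Cauchy--Schwarz inequality on each interval gives
\[
W_2(\mu_z,\mu)\le\sqrt{TK_z(0)}+\sum_{j\ge0}\sqrt{K_z(T+j)}
\le\sqrt{T\log(1/p_z)}+Ce^{-cT/2}\sqrt{\frac{1-p_z}{p_z}} .
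\]
For $z\ne z_0$, take $T=c^{-1}\log(1/p_z)$, which gives $W_2(\mu_z,\mu)\le C\log(e/p_z)$. For $z_0$, take $T=0$, which gives $p_{z_0}W_2^2(\mu_{z_0},\mu)\le C\sum_{z\ne z_0}p_z$.
\end{IEEEproof}

The Wasserstein distance does not control the logarithms of small eigenvalues. The next lemma shows that the mutual information pays for them.

\begin{lemma}
\label{lem_det}
In the setting of Theorem \ref{thm_transport}, $\Gamma(Z)\le I+C\W$.
\end{lemma}
\begin{IEEEproof}
Fix $z$, and let $\lambda_i$ be the eigenvalues of $\Sig_z$. Under any coupling of $\mu_z$ and $\mu$, compare the means and standard deviations of the coordinates in an eigenbasis of $\Sig_z$. This gives Gelbrich's bound
\[
W_2^2(\mu_z,\mu)\ge|\m_z|^2+\sum_i(\sqrt{\lambda_i}-1)^2 .
\]
For $\lambda\ge1/4$, we have $\varphi(\lambda)\le C(\sqrt\lambda-1)^2$. The number $k$ of eigenvalues below $1/4$ is at most $4W_2^2(\mu_z,\mu)$.

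Project onto the span of the corresponding $k$ eigenvectors. The projection of $\mu$ is isotropic and log-concave, so its density is at most $C^k$ by Lemma \ref{lem_convex}(a). The projection of $\mu_z$ has differential entropy at most $\frac12\sum_{\lambda_i<1/4}\log(2\pi e\lambda_i)$. By the data processing inequality,
\[
\KL(\mu_z\|\mu)\ge\frac12\sum_{\lambda_i<1/4}\log\frac1{\lambda_i}-Ck\ge\frac12\sum_{\lambda_i<1/4}\varphi(\lambda_i)-Ck .
\]
Therefore $\frac12(|\m_z|^2+\tr\varphi(\Sig_z))\le\KL(\mu_z\|\mu)+CW_2^2(\mu_z,\mu)$. Average over $z$ and use Eqn.~\ref{eq_moments}.
\end{IEEEproof}

We shall use the elementary inequality
\begin{align}
\label{eq_elem}
p\log^2(e/p)\le(p+u)\log^2(e^2/u),\qquad 0<p,u\le1 .
\end{align}
It is clear for $p\ge u$. For $p<u$, it holds because $p\log^2(e^2/p)$ is increasing on $(0,1]$.

\begin{theorem}
\label{thm_gain}
Let $\x$ have a log-concave density on $\R^D$. For every classifier $Z$ and every class $z_0$, with $I=I(\x;Z)$,
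\begin{align}
\label{eq_gain}
\Gamma(Z)\le I+C\min\Big\{D,\ \psi(I),\ \sum_{z\ne z_0}p_z\log^2(e/p_z)\Big\}.
\end{align}
If $Z$ has at most $J$ classes, then $G(Z)\le C\min\{D,g(J,D)\}$.
\end{theorem}
\begin{IEEEproof}
By affine invariance we may take $\x$ isotropic. Independent couplings give $\W\le2D$. Eqn.~\ref{eq_gain} now follows from Theorem \ref{thm_transport} and Lemma \ref{lem_det}. With at most $J$ classes, $I\le H(Z)\le\ell$, so $\psi(I)\le\ell\log(e+D/\ell)$. By Eqn.~\ref{eq_elem} with $u=1/J$, the sum in Eqn.~\ref{eq_gain} is at most $2(2+\ell)^2\le C\ell^2$.
\end{IEEEproof}

\section{Recovery of the Sources}
\label{sec_recovery}

In this section, $\x$ is a mixture of $J$ log-concave sources and $Z$ takes values in $\{1,\ldots,J\}$. Any joint law of $(\x,S,Z)$ with the given law of $(\x,S)$ is allowed. The assignments $\Prob(S=s\mid\x)$ have coding length $L(S)$, so every optimal classifier satisfies $L(Z)\le L(S)$.

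Let $\M_{s\cdot}$, $\M_{\cdot z}$ and $\M_{sz}$ be the moment matrices of $\x$ given $S=s$, given $Z=z$, and given both. Define
\[
\Gamma_1=\frac12\E\log\frac{\det\M_{S\cdot}}{\det\M_{SZ}},\qquad
\Gamma_2=\frac12\E\log\frac{\det\M_{\cdot Z}}{\det\M_{SZ}} .
\]
Thus $\Gamma_1$ is the gain from splitting the sources into pieces, and $\Gamma_2$ is the cost of merging the pieces into classes. Both are nonnegative by concavity of $\log\det$, and
\begin{align}
\label{eq_balance}
\Gamma(Z)=\Gamma(S)+\Gamma_1-\Gamma_2 .
\end{align}

\begin{lemma}
\label{lem_split}
Let $\rho$ be a permutation, $\epsilon=\Prob(Z\ne\rho(S))$ and $y=\log(1/\epsilon)$. Then
\[
\Gamma_1+H(S|Z)\le C\epsilon(\ell+y)(b+y),
\]
where the right side is read as zero if $\epsilon=0$.
\end{lemma}
\begin{IEEEproof}
The case $\epsilon=0$ is clear. By Fano's inequality, both $H(S|Z)$ and $H(Z|S)$ are at most $h=\epsilon(1+y+\ell)$. Hence $I(\x;Z|S)\le h$. Apply Eqn.~\ref{eq_gain} to each source $s$, with $z_0=\rho(s)$, and average with weights $w_s$. By concavity of $\psi$ and $h\ge\epsilon\ell$,
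\[
\Gamma_1\le h+C\psi(h)\le Ch\left(y+\log(e+D/\ell)\right).
\]
By the third bound in Eqn.~\ref{eq_gain} and Eqn.~\ref{eq_elem} with $u=\epsilon/J$,
\[
\Gamma_1\le h+C\epsilon(2+y+\ell)^2\le Ch(y+\ell).
\]
Take the smaller of the two bounds, and use $\ell\ge b\ge\log2$.
\end{IEEEproof}

\begin{lemma}
\label{lem_merge}
Suppose $L(Z)\le L(S)+\eta$. For each class $z$ of positive probability, let $\pi(z)$ be a source $s$ that minimizes $\delta(\M_{s\cdot},\M_{\cdot z})$. Then
\[
\frac\Delta4\,\Prob(S\ne\pi(Z))\le2\Gamma_1+H(S|Z)+\eta .
\]
\end{lemma}
\begin{IEEEproof}
We use the theorem of Sra \cite{sra} that $\sqrt\delta$ is a metric on positive definite matrices. If $\lambda_i$ are the eigenvalues of $\M^{-1}\M'$, then
\[
\delta(\M,\M')=\sum_i\left(\frac12\log\frac{1+\lambda_i}2-\frac14\log\lambda_i\right)\le\frac14\sum_i\varphi(\lambda_i).
\]
Since $\E[\M_{SZ}|S]=\M_{S\cdot}$, we have $\E\tr(\M_{S\cdot}^{-1}\M_{SZ})=D+1$. Therefore $\E\,\delta(\M_{S\cdot},\M_{SZ})\le\Gamma_1/2$. In the same way, $\E\,\delta(\M_{\cdot Z},\M_{SZ})\le\Gamma_2/2$. The triangle inequality gives
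\[
\E\,\delta(\M_{S\cdot},\M_{\cdot Z})\le\Gamma_1+\Gamma_2 .
\]
It also gives $\delta(\M_{s\cdot},\M_{\cdot z})\ge\Delta/4$ whenever $s\ne\pi(z)$. Finally, Eqn.~\ref{eq_balance} and the hypothesis give
\[
\Gamma_2\le\Gamma_1+H(S)-H(Z)+\eta\le\Gamma_1+H(S|Z)+\eta .
\]
Combining these three bounds proves the lemma.
\end{IEEEproof}

\begin{theorem}
\label{thm_recovery}
Consider a mixture of $J$ log-concave sources in $\R^D$ with $\Delta'=\Delta/\kappa\ge Cg(J,D)$. If $\eta\ge0$ and $L(Z)\le L(S)+\eta$, then
\begin{align}
\label{eq_error}
\err(Z)\le\exp\left(-c\min\left\{\frac{\Delta'}{\log J},\ \sqrt{\Delta'}\right\}\right)+\frac{C\eta}{\Delta'} .
\end{align}
\end{theorem}
\begin{IEEEproof}
Let $\epsilon_0=\Prob(S\ne\pi(Z))$, and let $r$ be the number of sources outside the image of $\pi$. Then $r\min_sw_s\le\epsilon_0$. For each $s$ in the image, choose a class $\rho(s)$ with $\pi(\rho(s))=s$. Exactly $r$ labels remain unchosen. Use them to extend $\rho$ to a permutation.

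If $S=\pi(Z)$ but $Z\ne\rho(S)$, then $Z$ is an unchosen label. Each such label contributes probability at most $\max_sw_s$ to this event. Hence
\[
\epsilon:=\Prob(Z\ne\rho(S))\le\epsilon_0+r\max_sw_s\le2\kappa\epsilon_0 .
\]
We may assume $\epsilon>0$. With $y=\log(1/\epsilon)$, Lemmas \ref{lem_split} and \ref{lem_merge} give a universal $C_1$ such that
\[
\epsilon\Delta'\le C_1\epsilon(g+2\ell y+y^2)+C_1\eta .
\]
Assume $\Delta'\ge4C_1g$. If $\epsilon\le2C_1\eta/\Delta'$, we are done. Otherwise $\Delta'\le4C_1(2\ell y+y^2)$, and so $y\ge c\min\{\Delta'/\ell,\sqrt{\Delta'}\}$.
\end{IEEEproof}

For arbitrary weights, the two lemmas give $\Prob(S\ne\pi(Z))\le C(g+\eta)/\Delta$. Thus the classes are nearly pure without any balance assumption. For Gaussian sources, the maximum entropy property gives $\Gamma_1\le I(\x;Z|S)\le H(Z|S)$, and the same proof works with $\log J$ in place of $g$.

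We now pass to finite data sets and allow singular covariance matrices. As in \cite{ma}, fix $\sigma>0$. Let $L_N$ be the empirical version of Eqn.~\ref{eq_length} for $N$ samples, with $\Sig_z+\sigma^2\Id$ in place of $\Sig_z$.

\begin{corollary}
\label{cor_sample}
Draw independent samples from a mixture of $J$ log-concave laws, which may be supported on proper affine subspaces. Compute $\Delta$ after adding $\sigma^2\Id$ to each source covariance, and suppose $\Delta/\kappa\ge Cg(J,D)$. For each $N$, choose any minimizer of $L_N$ over soft assignments to $J$ classes. Then each minimizer is a hard partition. Almost surely, the upper limit of the misclassified fraction is at most the right side of Eqn.~\ref{eq_error} with $\eta=0$.
\end{corollary}
\begin{IEEEproof}
For a probability vector $(\alpha_z)$, vectors $\pmb{c}_z$ and positive definite matrices $\pmb{B}_z$, define the costs
\[
f_z(\x)=-\log\alpha_z+\tfrac12\left[\log\det\pmb{B}_z+(\x-\pmb{c}_z)^t\pmb{B}_z^{-1}(\x-\pmb{c}_z)+\sigma^2\tr\pmb{B}_z^{-1}-D\right].
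\]
For a fixed assignment, $L_N$ is the minimum of the average assigned cost over these parameters. The unique optimal $(\alpha_z)$ is the vector of class proportions.

Take a minimizer of $L_N$ and its optimal parameters. Suppose that a sample has positive weight in class $z$, and that $f_{z'}\le f_z$ at this sample for some $z'\ne z$. Moving the weight to $z'$ does not raise the cost, and updating $(\alpha_z)$ then lowers it strictly. This is impossible. So the minimizer is a hard partition, given by the rule that selects the smallest of at most $J$ quadratic polynomials. Extend the rule to $\R^D$ by breaking ties in index order.

The cells of all such rules form a Vapnik--Chervonenkis class. By the uniform law of large numbers \cite[Secs.~2.4 and 2.6]{vw}, the empirical integrals of $1$, $\x$, $\x\x^t$ and $1_{\{S=s\}}$ over these cells converge uniformly, almost surely. The contribution of a cell to the objective is a continuous function of the first three integrals. This remains true at mass $p=0$, where the contribution is zero, because it is $O(p\log(e/p))$ on bounded sets. Hence the empirical and population values of both the objective and the error differ by $o(1)$, uniformly over the rules.

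The population objective is the coding length $L$ of $\x+\sigma\pmb{n}$, where $\pmb{n}$ is an independent standard Gaussian vector. This vector is a mixture of log-concave densities with separation $\Delta$. The empirical objective of the true labels tends to $L(S)$. The minimizing rules therefore satisfy $L(Z)\le L(S)+o(1)$, and Theorem \ref{thm_recovery} applies.
\end{IEEEproof}

\section{Extremal Examples}
\label{sec_examples}

In this section, we show that the orders obtained above cannot be improved. The \emph{exponential source} has independent coordinates, each a standard exponential variable minus one. It is isotropic and log-concave. By Eqn.~\ref{eq_moments}, every classifier of it satisfies $\Gamma\ge\frac12\sum_zp_z|\m_z|^2$. If disjoint blocks of coordinates are classified separately, their gains add.

First, let the label record whether one exponential variable exceeds a level $\theta\ge3$. The upper class has probability $e^{-\theta}$ and centered mean $\theta$. The label entropy lies between $\theta e^{-\theta}$ and $(\theta+1)e^{-\theta}$. Therefore
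\begin{align}
\label{eq_threshold}
G\ge e^{-\theta}\left(\theta^2/2-\theta-1\right)\ge c\,\theta^2e^{-\theta}.
\end{align}
Doing this in all $D$ coordinates gives $G\ge c\theta I\ge c\psi(I)$. As $\theta$ varies, $I$ takes every value in an interval $(0,cD]$. Since $G\le C\W$ by Lemma \ref{lem_det}, Eqn.~\ref{eq_t1} is sharp throughout this range. The next lemma controls the number of classes.

\begin{lemma}
\label{lem_exp}
For all $J\ge2$ and $D\ge1$, the exponential source has a hard classifier with at most $J$ classes and $G\ge c\min\{D,g(J,D)\}$.
\end{lemma}
\begin{IEEEproof}
We claim that a block of $n$ coordinates has a classifier with at most $n'=\max\{2,n\}$ classes and gain at least $c\log^2n'$. For $n<e^5$, use Eqn.~\ref{eq_threshold} in one coordinate with $\theta=3$. Otherwise, let the label be the index of the largest coordinate. The maximum of $n$ standard exponential variables has mean $\sum_{j\le n}1/j\ge\log n$. Hence
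\[
G\ge\tfrac12(\log n-1)^2-\log n\ge\tfrac1{10}\log^2n .
\]

Now use $k$ such blocks, where
\[
n=\max\left\{1,\min\{J,\lfloor D/(2\ell)\rfloor\}\right\},\qquad
k=\left\lfloor\min\{\ell/\log n',\ D/n\}\right\rfloor .
\]
Then $k\ge1$, $kn\le D$ and $(n')^k\le J$. Also $\log n'\ge cb$, because either $n=J$ or $D/\ell<2n+2$. If $\ell/\log n'\le D/n$, the total gain is at least $c\ell\log n'\ge cg$. Otherwise $D/n<2\ell$, which forces $n=1$ and $k=D$. The total gain is then at least $cD$.
\end{IEEEproof}

\begin{theorem}
\label{thm_failure}
Let $2\le J\le e^{D/16}$. There is an equally weighted mixture of $J$ log-concave sources in $\R^D$, with $\Delta\ge cg(J,D)$, that has the following properties. Every $J$-class classifier whose coding length is within $cg(J,D)$ of the infimum has $\err(Z)\ge c$. The Bayes error of the mixture is at most $Je^{-\Delta}$.
\end{theorem}
\begin{IEEEproof}
Put $D_1=\lfloor D/2\rfloor$ and $n=D-D_1$. Since $J\le e^{n/8}$, the Gilbert--Varshamov bound gives vectors $\pmb{\omega}_1,\ldots,\pmb{\omega}_J\in\{-1,1\}^n$ with pairwise Hamming distances at least $n/4$. Define $\gamma>0$ by $n\gamma^2=c_1g$, where $c_1\le1/16$ is chosen below. We have $g\le\ell+D\le2D\le4n$, so $\gamma\le1/2$.

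In source $s$, the first $D_1$ coordinates form an exponential source. The remaining coordinates are independent of them, and are centered Gaussian with covariance $\Id+\gamma\,\mathrm{diag}(\pmb{\omega}_s)$. Each position in which two sign vectors differ contributes $-\frac14\log(1-\gamma^2)$ to $\delta$. Hence $\Delta\ge c_1g/16$. The Bhattacharyya coefficient of two sources is exactly $e^{-\delta}$, and the union bound gives the stated Bayes error.

The true labels have a small gain. Using $\log\det\Sig\le\tr\Sig-D$ for the covariance of the mixture, and $\varphi(1\pm\gamma)\le\gamma^2$, we get
\[
\Gamma(S)\le n\gamma^2/2\le c_1g .
\]
On the other hand, the first $D_1$ coordinates are independent of the others in the mixture. Applying Lemma \ref{lem_exp} to them gives a classifier with $G\ge c\min\{D_1,g(J,D_1)\}\ge c_2g$, where $c_2$ is universal. Fix $c_1\le c_2/3$.

Let $Z$ be within $c_1g$ of the infimum, and put $\epsilon=\err(Z)$ and $y=\log(1/\epsilon)$. By Eqn.~\ref{eq_balance} and Lemma \ref{lem_split},
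\[
(c_2-c_1)g\le G(Z)\le\Gamma(S)+\Gamma_1\le c_1g+Cg\,\epsilon(1+y)^2 .
\]
Thus $\epsilon\log^2(e/\epsilon)\ge c$, which bounds $\epsilon$ below by a universal constant.
\end{IEEEproof}

For example, when $D\ge J^2$ and $J\to\infty$, the Bayes error in this construction is at most $e^{-c\log^2J}$. The sources can then be identified almost perfectly, yet optimal compression misclassifies a constant fraction of the data.

\section{Conclusion}
\label{sec_conclusion}

We have shown that the function $g(J,D)$ governs compression-based clustering of log-concave sources. Up to the ceiling $D$, it is the order of the largest gain that a false split can earn. For balanced mixtures with $J\le e^{D/16}$, it is also the order of the separation needed to guarantee recovery. The upper bounds come from an averaged transport inequality, and independent exponential coordinates attain them. The results concern optimal and nearly optimal classifiers, and they do not provide a fast algorithm for finding one. The sample size needed in Corollary \ref{cor_sample} and the best dependence on $\kappa$ remain open.

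\end{document}
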